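# Upper Hausdorff continuity of minimal points under the containment property: a short proof

Claude

*Autonomous unpublished manuscript*

## Preface

Let $Y$ be a real topological vector space ordered by a convex cone $\mathcal K$ with $0\in\mathcal K$. The **minimal points** of a set $A\subset Y$ form the set

$$\mathrm{Min}(A|\mathcal K)=\{y\in A \mid A\cap(y-\mathcal K)=\{y\}\}.$$

A set-valued mapping $\Gamma:U\rightrightarrows Y$ on a topological space $U$ determines the **minimal point multifunction**

$$M(u)=\mathrm{Min}(\Gamma(u)|\mathcal K).$$

When $\Gamma(u)$ is the set of outcomes of a parametric vector optimization problem, $M(u)$ is its Pareto set.

For closed convex pointed cones with nonempty interior, Bednarczuk proved that $M$ is upper Hausdorff continuous at $u_0$ under three assumptions: upper Hausdorff continuity of $\Gamma$, $\mathcal K$-lower continuity of $\Gamma$ uniformly on $M(u_0)$, and the containment property of $\Gamma(u_0)$. This is Theorem 2.2.1 of the report [3], where it is attributed to [2]. The containment property comes from [1]. We derive the theorem directly from the definitions, by two inclusions.

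The proof in [3] has two stages. Proposition 2.1.4 there first reformulates containment: every point far from $M(u_0)$ is the sum of a minimal point and a vector lying uniformly deep inside $\mathcal K$. The main argument then divides this depth between two errors, one from each continuity assumption.

Here the two continuity assumptions are applied to different neighbourhoods, each shaped to its purpose, and linked by one vector $e\in\operatorname{int}\mathcal K$. The first assumption puts the far points of $\Gamma(u)$ in $M(u_0)+\mathcal K+e$. The second says that $\Gamma(u)$ strictly dominates this whole set. The reformulation, the division of the depth and the accounting of errors are no longer needed.

Several ingredients are borrowed. The splitting of $\Gamma(u_0)$ into a near and a far part is Bednarczuk's, and a shift by a small interior vector already occurs in her proof of Proposition 2.1.4. Using a translate of $\operatorname{int}\mathcal K$ as a $0$-neighbourhood is standard; see e.g. [6, Section 4]. We know of no shorter proof than the one below, but our line-by-line comparison is with [3] only, and not with [2] or the later monograph [5].

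Among related results, Sterna-Karwat [8] studied topological semicontinuity of minimal values, and Hölder estimates based on a rate of containment appear in [4]. Han [7] proves stability of weakly minimal points of cone sequentially compact sets in a distance which compares sets only after $\mathcal K$ has been added to them. None of these results is used here.

Section 1 fixes the definitions, and Section 2 gives the proof. Section 2 also shows that the interior assumption cannot be dropped and that, for cones $\mathcal K\ne Y$ with nonempty interior, containment is necessary for stability under all admissible perturbations. Section 3 deduces the other two main theorems of [3, Chapter 2], namely Theorems 2.4.1 and 2.4.2.

## 1 Containment property and continuity notions

For $A\subset Y$ and a $0$-neighbourhood $W$, put

$$A(W)=A\setminus(\mathrm{Min}(A|\mathcal K)+W).$$

**Definition 1.1** ([1], [3]) The set $A$ has the **containment property** (CP) if to each $0$-neighbourhood $W$ there corresponds a $0$-neighbourhood $O$ with

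$$A(W)+O\subset \mathrm{Min}(A|\mathcal K)+\mathcal K .$$

Replacing $O$ by its interior, we may take $O$ open.

**Definition 1.2** The mapping $\Gamma$ is **upper Hausdorff continuous** at $u_0$ if, for every $0$-neighbourhood $Q$,

$$\Gamma(u)\subset\Gamma(u_0)+Q\qquad\text{for all $u$ near $u_0$.}$$

It is **$\mathcal K$-lower continuous at $u_0$, uniformly on** $E\subset\Gamma(u_0)$, if, for every $0$-neighbourhood $Q$,

$$E\subset\Gamma(u)+\mathcal K-Q\qquad\text{for all $u$ near $u_0$.}$$

The last inclusion says that $(\eta+Q-\mathcal K)\cap\Gamma(u)\ne\emptyset$ for all $\eta\in E$, which is the form used in [3].

The set of **weakly minimal points** of $A$ is

$$\mathrm{WMin}(A|\mathcal K)=A\setminus(A+\operatorname{int}\mathcal K).$$

If $\mathcal K\neq Y$, then $0\notin\operatorname{int}\mathcal K$, so minimal points are weakly minimal. Also $\mathcal K+\operatorname{int}\mathcal K\subset\operatorname{int}\mathcal K$, because the left side is an open subset of $\mathcal K$.

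## 2 Continuity of minimal points for cones with nonempty interior

**Theorem 2.1** (Bednarczuk [2], [3, Theorem 2.2.1]) *Let $U$ be a topological space, $Y$ a topological vector space, and $\mathcal K\ne Y$ a convex cone with $\operatorname{int}\mathcal K\ne\emptyset$. Assume that*

*(i) $\Gamma$ is upper Hausdorff continuous at $u_0$;*

*(ii) $\Gamma$ is $\mathcal K$-lower continuous at $u_0$, uniformly on $M(u_0)$;*

*(iii) $\Gamma(u_0)$ has (CP).*

*Then $M$ is upper Hausdorff continuous at $u_0$. More precisely, for every $0$-neighbourhood $W$ and all $u$ near $u_0$,*

$$M(u)\subset\mathrm{WMin}(\Gamma(u)|\mathcal K)\subset M(u_0)+W .$$

**Proof.** Write $A=\Gamma(u_0)$ and $E=M(u_0)$. Take a $0$-neighbourhood $V$ with $V+V\subset W$ and, by (iii), an open $0$-neighbourhood $O$ with $A(V)+O\subset E+\mathcal K$. Scaling down an interior point of $\mathcal K$, choose $e\in\operatorname{int}\mathcal K$ with $-e\in O$. Then $O+e$ and $e-\operatorname{int}\mathcal K$ are open sets containing $0$.

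Apply (i) with $Q=V\cap(O+e)$. Since $A\subset(E+V)\cup A(V)$, for $u$ near $u_0$ we get

$$\Gamma(u)\subset (E+V+V)\cup(A(V)+O+e)\subset(E+W)\cup(E+\mathcal K+e). \tag{1}$$

Apply (ii) with $Q=e-\operatorname{int}\mathcal K$ and add $\mathcal K+e$ to both sides. For $u$ near $u_0$ we get

$$E+\mathcal K+e\subset\Gamma(u)+\operatorname{int}\mathcal K. \tag{2}$$

By (2), no weakly minimal point of $\Gamma(u)$ lies in $E+\mathcal K+e$. By (1), all of them lie in $E+W$. $\square$

In [3] the space is also Hausdorff, and the cone is closed and pointed. A pointed cone differs from $Y$ unless $Y=\{0\}$. In that case $M=\Gamma$, and upper Hausdorff continuity of $M$ is assumption (i). Thus the original statement is covered in full.

The next example shows that the interior point is needed.

**Example 2.2** Let $Y=\mathbb R^2$, $\mathcal K=\{0\}\times[0,\infty)$, $U=\mathbb R$ and $u_0=0$. With $L=\mathbb R\times\{0\}$ and $p=(0,1)$, put

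$$\Gamma(0)=L\cup\{p\},\qquad \Gamma(u)=\Gamma(0)\setminus\{(0,0)\}\quad\text{for } u\ne0 .$$

Then $M(0)=L$. The only other point of $\Gamma(0)$ is $p$, which is interior to the half-plane $L+\mathcal K$, so (iii) holds. Conditions (i) and (ii) hold because each $\Gamma(u)$ is a dense subset of $\Gamma(0)$. However, $p\in M(u)$ for every $u\neq0$, so $M$ is not upper Hausdorff continuous at $0$.

The shift by an interior vector also shows that (iii) cannot be replaced by a weaker condition on $\Gamma(u_0)$ alone.

**Proposition 2.3** *Let $\mathcal K\ne Y$ be a convex cone with $\operatorname{int}\mathcal K\neq\emptyset$, and let $A\subset Y$. The following are equivalent:*

*(a) $A$ has (CP);*

*(b) for every $\Gamma:[0,1]\rightrightarrows Y$ with $\Gamma(0)=A$ which satisfies (i) and (ii) at $0$, the mapping $M$ is upper Hausdorff continuous at $0$.*

**Proof.** Theorem 2.1 gives (a) $\Rightarrow$ (b).

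Conversely, suppose that (CP) fails for a $0$-neighbourhood $W$. Put $E=\mathrm{Min}(A|\mathcal K)$ and fix $e\in\operatorname{int}\mathcal K$. For every $t\in(0,1]$ there is a point

$$a_t\in A(W)\setminus(E+\mathcal K+te),$$

since otherwise the $0$-neighbourhood $O=\operatorname{int}\mathcal K-te$ would satisfy $A(W)+O\subset E+\mathcal K$. Define

$$\Gamma(0)=A,\qquad \Gamma(t)=(E+te)\cup\{a_t\}\quad\text{for } t\in(0,1].$$

For any $0$-neighbourhood $Q$ and all small $t$ we have $te\in Q$, hence $\Gamma(t)\subset A+Q$ and $E\subset\Gamma(t)-Q$. So (i) and (ii) hold.

No point of $E+te$ lies in $a_t-\mathcal K$, and therefore $a_t\in M(t)$. As $a_t\notin E+W$ for every $t\in(0,1]$, statement (b) fails. $\square$

## 3 Continuity of minimal points via weak containment

Let $Y$ be a Hausdorff locally convex space and $\mathcal K$ a closed convex pointed cone, with dual cone

$$\mathcal K^*=\{f\in Y^*\mid f\ge0\text{ on }\mathcal K\}.$$

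We say that $D\subset\mathcal K^*$ **generates** $\mathcal K^*$ if every nonzero element of $\mathcal K^*$ is a positive multiple of an element of $D$. Separating a point from the closed convex set $\mathcal K$ by the Hahn–Banach theorem then gives

$$\mathcal K=\{y\in Y\mid f(y)\ge0\text{ for all }f\in D\}. \tag{3}$$

**Definition 3.1** (cf. [3, Definitions 2.3.1 and 2.4.2]) The set $A$ has the **weak containment property** with respect to $D$ if for every $0$-neighbourhood $W$ there is $\delta>0$ such that each $y\in A(W)$ admits $\eta_y\in\mathrm{Min}(A|\mathcal K)$ with

$$f(y-\eta_y)>\delta\qquad\text{for all }f\in D .$$

**Corollary 3.2** *Let $Y$ be a Hausdorff locally convex space, $\mathcal K$ a closed convex pointed cone, and $D$ an equicontinuous set generating $\mathcal K^*$. If $\Gamma$ satisfies (i) and (ii), and $\Gamma(u_0)$ has the weak containment property with respect to $D$, then $M$ is upper Hausdorff continuous at $u_0$.*

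**Proof.** We may assume $Y\neq\{0\}$, so that $\mathcal K\neq Y$. Write $A=\Gamma(u_0)$ and $E=M(u_0)$.

Given $W$, take $\delta$ from Definition 3.1. By equicontinuity there is a $0$-neighbourhood $O$ on which $|f|<\delta$ for all $f\in D$. By (3),

$$y-\eta_y+O\subset\mathcal K\qquad\text{for all }y\in A(W). \tag{4}$$

Hence $A$ has (CP). If $A(W)\ne\emptyset$ for some $W$, then (4) also shows that $\operatorname{int}\mathcal K\ne\emptyset$, and Theorem 2.1 applies.

Otherwise $A\subset E+V$ for every $0$-neighbourhood $V$. Given $W$, choose $V$ with $V+V\subset W$. By (i), for $u$ near $u_0$,

$$M(u)\subset\Gamma(u)\subset A+V\subset E+W. \qquad\square$$

Theorem 2.4.1 of [3] is the case in which $D$ is an equicontinuous base of $\mathcal K^*$. Theorem 2.4.2 is the case in which $Y$ is normed and

$$D=\{f\in\mathcal K^*\mid\kappa\le\|f\|\le1\},\qquad 0<\kappa<1 .$$

This set is bounded, hence equicontinuous, and it generates $\mathcal K^*$. The cone in that theorem is pointed, because it is assumed to admit a functional strictly positive on $\mathcal K\setminus\{0\}$.

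## References

[1] Bednarczuk E., Berge-type theorems for vector optimization problems, Optimization 32 (1995), 373–384.

[2] Bednarczuk E., Some stability results for vector optimization problems in partially ordered topological vector spaces, in: Proceedings of the First World Congress of Nonlinear Analysts (Tampa, 1992), Walter de Gruyter, Berlin 1996, 2371–2382.

[3] Bednarczuk E., Stability analysis for parametric vector optimization problems, Research Report RB/25/2001, Systems Research Institute, Polish Academy of Sciences, Warsaw 2001.

[4] Bednarczuk E., Upper Hölder continuity of minimal points, Journal of Convex Analysis 9 (2002), 327–338.

[5] Bednarczuk E., Stability analysis for parametric vector optimization problems, Dissertationes Mathematicae 442 (2007).

[6] Crespi G., Hamel A.H., Rocca M., Schrage C., Set relations and approximate solutions in set optimization, arXiv:1812.03300 (2018).

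[7] Han Y., Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957 (2026).

[8] Sterna-Karwat A., Semicontinuity of multifunctions connected with optimization with respect to cones, Journal of the Australian Mathematical Society (Series A) 40 (1986), 183–193.
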